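# Optimal Quantum Sampler for Sums of Random Vectors from an Ordered Grover Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $n$ calls to the code of a $d$-dimensional random vector, quantum mean estimators reach, up to logarithms, the Euclidean accuracy of the empirical mean of $n^2/d$ classical samples. We ask whether a quantum algorithm can output that empirical mean itself, with its correct distribution, and show that it can. For a random variable with values in any finite abelian group $G$, the sum of $N$ independent copies can be sampled to total variation distance $\delta$ with
$$\Theta\Big(\min\Big\{N,\sqrt{N\log(|G|/\delta)}\Big\}\Big)$$
calls. The bound is tight for every $G$, every $N$ and every $\delta\le 1/10$, and nothing is assumed about the distribution. For vectors stored in fixed point, $\log_2|G|$ is the bit length of the sum. The algorithm writes each random addition as an adaptive weak measurement that rarely disturbs the state. It then runs all the additions with an ordered version of the generalized Grover operator.

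## I. Introduction

The usual way to estimate a mean is to average independent samples. With access to the code that produces the samples, a quantum computer is quadratically more accurate [2]. Cornelissen, Hamoudi and Jerbi [3] extended this to random vectors, and Tang sharpened their bound using a Grover operator with complex phases.

**Theorem I.1 (Previous Multivariate Estimator [1]).** Let $X$ be a random vector in $\mathbb R^d$ with covariance $\Sigma$. With $O(n\log(d/\delta))$ calls to a quantum experiment for $X$, one can find $\tilde\mu$ such that
$$\mathbb P\Big[\|\tilde\mu-\mathbb E X\|_2\le \sqrt{d\operatorname{tr}\Sigma}\,/\,n\Big]\ge1-\delta .$$

This is the root mean square error of the average of $N=n^2/d$ samples. That average, however, carries more than an error bar. Its law records skewness, rare jumps, large deviations and arithmetic structure, and it can be far from Gaussian. Can about $\sqrt{Nd}$ calls reproduce the law itself? We determine the cost exactly, up to absolute constants.

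**Theorem I.2 (Main Result for Sums).** Let $G$ be a finite abelian group with $|G|\ge2$, let $N\ge1$, and let $0<\delta\le1/10$. Given a quantum experiment for a $G$-valued variable $X$ of unknown law, the task is to output an element whose law is within total variation distance $\delta$ of the law of $X_1+\dots+X_N$, where the $X_i$ are independent copies of $X$. Put
$$Q=\min\Big\{N,\sqrt{N\log(|G|/\delta)}\Big\}.$$

- There is an algorithm that always makes $O(Q)$ calls.
- For each $G$, $N$ and $\delta$, every algorithm needs $\Omega(Q)$ calls.

Classically, $\Omega(N)$ samples are needed, since the sum distinguishes $X=0$ from a variable that is nonzero with probability $1/N$.

**Corollary I.3 (Random Vectors).** Let $X$ take values in $\{0,\dots,H-1\}^d$, with $H\ge2$. The integer vector $X_1+\dots+X_N$ can be sampled to distance $\delta$ with
$$O\Big(\sqrt{N\big(d\log(NH)+\log(1/\delta)\big)}\Big)$$
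calls. When $H\ge N$, the smaller of this bound and $N$ is optimal.

*Proof.* For the upper bound take $G=\mathbb Z_{NH}^d$, where no overflow occurs. For the lower bound reduce the output modulo $H$ and take $G=\mathbb Z_H^d$. ∎

The upper bound comes from a result about arbitrary lists.

**Theorem I.4 (Main Result for Subset Sums).** Let $G$ and $\delta$ be as above, and suppose we can query a list $x_1,\dots,x_M\in G$. The sum of a uniformly random subset of the entries can be sampled to distance $\delta$ with $O(\sqrt{M\log(|G|/\delta)})$ queries.

To our knowledge, the sampling problem has not been posed before. Mean estimators [1–3] do not control the law of their output in total variation. Quantum fast-forwarding [4] applies to reversible walks and prepares a state whose *amplitudes* are proportional to the $N$-step probabilities. Its cost is about $\sqrt N$ divided by the $\ell^2$ norm of those probabilities, which can be $\sqrt{N|G|}$. Belovs [5] obtains a quadratic speedup for distinguishing two known distributions.

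The closest algorithmic precedent is due to Lin and Lin, extended by Beigi and Taghavi [6]. A classical algorithm that makes $M$ queries and guesses all but $B$ of the answers can be run with $O(\sqrt{MB})$ quantum queries. Building a basis greedily then gives Theorem I.4 for $G=\mathbb F_2^d$ and constant $\delta$. For integer sums, every entry can shift the distribution slightly, and there is no small basis to find.

Our approach is to keep the partial sum in a quantum register. Adding $x$ with probability $1/2$ is a channel. In the Fourier basis, it is a weak measurement of $\chi(x)$, where $\chi$ is the character held by the register. Many measurements realize this channel, and the choice does not affect the law of the sum. We choose one with a null outcome that barely moves the state, and whose other outcomes each reveal a constant amount of information about $\chi$. There are only $|G|$ characters, so only about $\log|G|$ outcomes are not null. A Grover operator can run such a nearly idle sequence quadratically faster.

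Several ingredients are borrowed. The arctangent phase oracle comes from [1, 2]. Our Grover operator is a transducer, and driving it with a clock follows [7]. We also recall Cayley-transform transducers being used for Hamiltonian simulation, and claim no novelty for that device. Choosing the measurement behind a channel adaptively is standard in quantum control [8]. Our choice uses the conformal barycenter [9] and a form of the halving algorithm [10].

Sec. II fixes definitions and primitives. Sec. III analyzes the ordered Grover operator, and Sec. IV builds the sampler. Sec. V proves the lower bound. Sec. VI discusses consequences and limitations.

## II. Preliminaries

### A. Notations and Definitions

**Definition II.1 (Quantum Experiment).** A quantum experiment for $X$ with law $p$ is a unitary $V$ such that
$$V|0\rangle=\sum_{x\in G}\sqrt{p(x)}\,|x\rangle|\mathrm{aux}_x\rangle,$$
where the $|\mathrm{aux}_x\rangle$ are arbitrary unit vectors. A *call* is one use of $V$ or $V^\dagger$, possibly controlled. Other gates are not counted.

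**Definition II.2 (List Query).** A query to a list $x_1,\dots,x_M$ is the unitary $|t\rangle|s\rangle\mapsto|t\rangle|s+x_t\rangle$, or its inverse.

We write $p^{*k}$ for the law of a sum of $k$ independent copies of $X$, and $d_{\rm TV}$ for total variation distance. The shift $T_x$ acts on $\mathbb C^G$ by $T_x|s\rangle=|s+x\rangle$. The characters $\chi\in\widehat G$ give an orthonormal basis
$$|\chi\rangle=|G|^{-1/2}\sum_s\overline{\chi(s)}\,|s\rangle,\qquad T_x|\chi\rangle=\chi(x)|\chi\rangle .$$
For a unitary $U$ and a function $\varphi$ on the unit circle, $\varphi(U)$ is obtained by applying $\varphi$ to the eigenvalues.

### B. Primitives

The first primitive is the compressed-oracle idea [11].

**Lemma II.3 (Virtual List).** An algorithm making $n$ queries to a list of independent copies of $X$ can be simulated exactly with $2n$ calls.

*Proof.* Start $M$ registers in $|0\rangle$. To query entry $t$, swap register $t$ into a fixed location, controlled on $t$. Apply $V$, add or subtract its value in the target, apply $V^\dagger$, and swap back. After conjugating the circuit by $V^{\otimes M}$, the registers start in $V|0\rangle$ and serve only as controls in the value basis. They may therefore be measured at the start. ∎

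**Theorem II.4 (One Round of Amplitude Amplification [12]).** Suppose a circuit prepares a state whose projection on a known subspace is $v$. With two uses of the circuit and one of its inverse, one prepares a state whose projection on that subspace is $(3-4\|v\|^2)v$.

**Theorem II.5 (Chebyshev Growth [13]).** If $f$ is a polynomial of degree at most $n$ and $h\ge0$, then $|f(1+h)|\le e^{n\sqrt{2h}}\max_{[-1,1]}|f|$.

**Lemma II.6 (Balancing Point [9]).** Let $w$ be a finitely supported probability distribution on the unit circle, with every atom smaller than $1/2$. There is a complex number $a$ with $|a|<1$ and
$$\sum_\omega w(\omega)\frac{\omega-a}{1-\bar a\omega}=0 .$$

A short proof is in Appendix A.

## III. Key Subroutine Analysis

In this section, $\xi$ is a known unit vector and $U_1,\dots,U_M$ are unitaries, with $U_t$ a known function of $t$ and $x_t$. We want to prepare $U_M\cdots U_1\xi$ with far fewer than $M$ queries. Fix $1\le\beta\le M$ and set
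$$\lambda=\sqrt{\beta/M},\qquad \rho=1-\lambda,\qquad\sigma=\sqrt{1-\rho^2}.$$

### A. Analysis of the Ordered Grover Operator

**Definition III.1 (Ordered Grover Operator).** Add a register with one basis state called the *port* and $M$ basis states called *cells*. A state is then a tuple $(\eta,v_1,\dots,v_M)$ of workspace vectors.

The oracle $\mathcal O$ fixes $\eta$ and applies to each $v_t$ the unitary
$$O_t=(U_t-\rho)(1-\rho U_t)^{-1}.$$
The reflection $\mathcal R_t$ maps $(\eta,v_t)$ to $(\rho\eta+\sigma v_t,\ \sigma\eta-\rho v_t)$ and fixes the other cells. The ordered Grover operator is
$$\mathcal G=\mathcal R_M\cdots\mathcal R_1\,\mathcal O .$$

One use of $\mathcal G$ costs two queries: read $x_t$ in superposition over the cells, apply $O_t$, and erase $x_t$.

An eigenphase $\theta$ of $U_t$ becomes the eigenphase $2\arctan\big(\frac{1+\rho}{1-\rho}\tan\frac\theta2\big)$ of $O_t$. So $\mathcal O$ is an arctangent oracle as in [1, 2]. The single diffusion step used there is replaced by an ordered sweep, because our $U_t$ need not commute.

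**Lemma III.2 (Response of the Port).** Start with all cells zero. In round $j=0,1,\dots$, place a vector $\eta_j$ in the port, apply $\mathcal G$, and remove the vector $F_j$ left in the port. Then, as power series,
$$\sum_jF_jz^j=\varphi_z(U_M)\cdots\varphi_z(U_1)\sum_j\eta_jz^j,$$
where
$$\varphi_z(u)=\frac{\rho+zo}{1+\rho zo},\qquad o=\frac{u-\rho}{1-\rho u}.$$

*Proof.* Let $\eta^{(t)}$ and $v^{(t)}$ be the generating functions, over rounds, of the port and of cell $t$ just after $\mathcal R_t$. Let $\eta^{(0)}=\sum_j\eta_jz^j$. Then
$$\eta^{(t)}=\rho\,\eta^{(t-1)}+\sigma zO_tv^{(t)},\qquad v^{(t)}=\sigma\,\eta^{(t-1)}-\rho zO_tv^{(t)} .$$
Eliminating $v^{(t)}$ gives $\eta^{(t)}=(\rho+zO_t)(1+\rho zO_t)^{-1}\eta^{(t-1)}$. ∎

Since $\varphi_1(u)=u$, the response at $z=1$ is the product we want. The speed at which it is reached depends on the response near $z=1$.

**Definition III.3 (Stable Sequence).** A complex function $\varphi$ on the unit circle is *admissible* if
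$$|\varphi(u)-u|\le\frac{\lambda^2+|u-1|^2}{300}\qquad\text{for all }|u|=1 .$$
The sequence $(U_t)$ is *$\beta$-stable* on $\xi$ if $\|\varphi(U_M)\cdots\varphi(U_1)\xi\|\le e^\beta$ for every admissible $\varphi$.

**Lemma III.4 (Response Near 1).** Put $r=\lambda/600$, and let $\mathcal D$ be the union of the discs $|z|\le1$ and $|z-1|\le r$. For $|u|=1$:

- $\varphi_z(u)$ is analytic in $z$ on a neighborhood of $\mathcal D$;
- $|\varphi_z(u)|=1$ when $|z|=1$;
- $\varphi_z$ is admissible when $|z-1|\le r$.

*Proof.* We have $|o|=1$. This gives the second claim, and shows that any pole has $|z|=1/\rho>1+r$, which gives the first.

For the third, put $\tau=(z-1)/(1-\rho^2)$. Since $1-\rho^2\ge\lambda$, we have $|\tau|\le1/600$. Direct substitution gives
$$\varphi_z(u)=\frac{u+\tau(u-\rho)}{1+\rho\tau(u-\rho)},\qquad \varphi_z(u)-u=\frac{\tau(u-\rho)(1-\rho u)}{1+\rho\tau(u-\rho)} .$$
The denominator has modulus at least $1/2$, and $|u-\rho|\,|1-\rho u|=\lambda^2+\rho|u-1|^2$. ∎

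### B. Quantum Subroutine

We switch the input on gradually, so that the transient is exponentially small.

> **Algorithm 1: Fast Product**
>
> 1. Set $L=\lceil4/r\rceil$, $m=\lceil3\beta\rceil+3$ and $P(z)=(1+z+\dots+z^{L-1})/L$. Define $h_j$ by $\sum_jh_jz^j=P(z)^m/(1-z)$, and put $Z^2=\sum_{j<2mL}h_j^2$.
> 2. Use a register whose basis consists of $2mL$ *slots* and the $M$ cells. Prepare $Z^{-1}\sum_{j<2mL}h_j|\text{slot }j\rangle\,\xi$. Add a flag qubit with amplitude $Z/(2\sqrt{mL})$ on $|1\rangle$.
> 3. For $j=0,\dots,2mL-1$, apply $\mathcal G$ with slot $j$ as the port, leaving the other slots unchanged.
> 4. Apply Theorem II.4 to steps 2 and 3, for the subspace in which the flag is 1 and the register is in a slot $j\ge mL$.

The coefficients of $P^m$ form a probability distribution supported below $mL$. Hence $0\le h_j\le1$, and the flag amplitude is at most $1/\sqrt2$.

**Theorem III.5 (Correctness and Complexity of Algorithm 1).** The algorithm makes $O(\sqrt{M\beta})$ queries. If $(U_t)$ is $\beta$-stable on $\xi$, its output is within $e^{-\beta}$ in norm of $U_M\cdots U_1\xi$ tensored with a fixed state.

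*Proof.* There are $6mL=O(\beta/\lambda)$ uses of $\mathcal G$ or its inverse, which gives the query count.

Let $f(z)=\varphi_z(U_M)\cdots\varphi_z(U_1)\xi$. By Lemma III.2, after step 3 slot $j$ contains $F_j/Z$, where $F_j$ is the coefficient of $z^j$ in $P(z)^mf(z)/(1-z)$. Taking residues at $0$ and $1$,
$$F_j-f(1)=\frac1{2\pi i}\oint_{\partial\mathcal D}\frac{P(z)^mf(z)}{(1-z)\,z^{j+1}}\,dz .$$
On $\partial\mathcal D$ we have $|z|\ge1$ and $|z-1|\ge r$. Therefore
$$|z^{-L}P(z)|=\frac{|1-z^{-L}|}{L|z-1|}\le\frac r{2|z-1|}\le\frac12 .$$
Lemma III.4 and stability give $\|f(z)\|\le e^\beta$ there. So for $j\ge mL$,
$$\|F_j-f(1)\|\le\frac{e^\beta2^{-m}}{2\pi}\oint_{\partial\mathcal D}\frac{r\,|dz|}{|z-1|^2}\le 2e^\beta2^{-m}=:\varepsilon .$$
Here the arc of $|z-1|=r$ contributes at most $2\pi$ to the integral. The arc of the unit circle contributes $r\cot(\theta_0/2)\le2$, where $2\sin(\theta_0/2)=r$.

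Before step 4, the projection on the chosen subspace is $\Theta/2$, where
$$\Theta=(mL)^{-1/2}\sum_{j=mL}^{2mL-1}|\text{slot }j\rangle\,F_j\,|1\rangle .$$
Let $\Theta_0$ be the unit vector obtained by replacing each $F_j$ with $f(1)$. Then $\|\Theta-\Theta_0\|\le\varepsilon$. Put $s=\|\Theta\|$. After step 4, the inner product of the state with $\Theta/s$ is
$$\frac{s(3-s^2)}2=1-\frac{(1-s)^2(2+s)}2\ge1-2\varepsilon^2 .$$
The state is thus within $2\varepsilon$ of $\Theta/s$, which is within $2\varepsilon$ of $\Theta_0$. Finally, $4\varepsilon\le e^\beta8^{-\beta}\le e^{-\beta}$. ∎

## IV. Sum Sampler

### A. One Random Addition

Adding $x$ with probability $1/2$ is the channel
$$\Lambda_x(\varrho)=\tfrac12\big(\varrho+T_x\varrho T_x^\dagger\big).$$
We realize it by a measurement with five outcomes. One is the null outcome $\bot$. The other four, $y\in\{1,i,-1,-i\}$, are called *clicks*.

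For a parameter $a=|a|e^{i\alpha}$ with $|a|\le1$, define
$$K_\bot(\omega)=\frac{\sqrt{|a|}}{1+|a|}\big(1+e^{-i\alpha}\omega\big),\qquad K_y(\omega)=\frac{(1-\bar a\omega)+\bar y(\omega-a)}{\sqrt8\,(1+|a|)} .\tag{1}$$

**Lemma IV.1 (Measurement for One Addition).** For every $|a|\le1$, the operators $K_\bot(T_x)$ and $K_y(T_x)$ are Kraus operators for $\Lambda_x$. For $|\omega|=1$, the click probability $q=\sum_y|K_y(\omega)|^2$ satisfies
$$q=\frac{|\omega-a|^2}{(1+|a|)^2},\qquad \operatorname{Re}K_\bot(\omega)\ge1-q .$$

*Proof.* Write each of the five functions as $c+c'\omega$. Using $\sum_yy=0$, the sums over all five are
$$\sum|c|^2=\sum|c'|^2=\frac{|a|+(1+|a|^2)/2}{(1+|a|)^2}=\frac12,\qquad \sum\bar cc'=\frac{\bar a-\bar a}{(1+|a|)^2}=0 .$$
This proves the first claim and shows that $|K_\bot(\omega)|^2=1-q$. The formula for $q$ follows from $|1-\bar a\omega|=|\omega-a|$.

Let $\gamma=\sqrt{|a|}/(1+|a|)\le1/2$ and $e^{-i\alpha}\omega=e^{i\theta}$. Then
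$$\operatorname{Re}K_\bot=\gamma(1+\cos\theta)\ge2\gamma^2(1+\cos\theta)=|K_\bot|^2 .\qquad∎$$

To choose $a$, we maintain a probability distribution $w$ on $\widehat G$. It starts uniform and changes only at clicks.

**Definition IV.2 (Choice and Update Rule).** Given $w$ and $x$, consider the law of $\chi(x)$ for $\chi\sim w$. Ties below are broken by a fixed rule.

- **Heavy case.** Some value has probability at least $1/2$. Let $a$ be that value. After a click, delete all $\chi$ with $\chi(x)=a$ and renormalize. If no weight would remain, leave $w$ unchanged.
- **Balanced case.** Otherwise, let $a$ be given by Lemma II.6, and put $\mu_\chi=(\chi(x)-a)/(1-\bar a\chi(x))$. After click $y$, multiply $w(\chi)$ by $1+\operatorname{Re}(\bar y\mu_\chi)$.

Write $w^{x,y}$ for the result. In the balanced case it is a probability distribution because $|\mu_\chi|=1$ and $\sum_\chi w(\chi)\mu_\chi=0$.

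The next lemma says that a click makes constant progress toward the true character, however unlikely that click was.

**Lemma IV.3 (Progress per Click).** Let $w(\chi)>0$ and $\omega=\chi(x)$, and suppose $q>0$. Put $\ell_y=|K_y(\omega)|^2/q$. Then $w^{x,y}(\chi)>0$ whenever $\ell_y>0$, and
$$\sum_{y:\,\ell_y>0}\ell_y\,w^{x,y}(\chi)^{-1/2}\le\frac{15}{16}\,w(\chi)^{-1/2}.$$

*Proof.* In the heavy case, $q>0$ means $\chi(x)\ne a$. The weight of $\chi$ at least doubles, and $2^{-1/2}<15/16$.

In the balanced case, put $b_y=\operatorname{Re}(\bar y\mu_\chi)$. Eq. (1) gives $\ell_y=(1+b_y)/4$. The left side therefore equals $w(\chi)^{-1/2}\cdot\frac14\sum_y\sqrt{1+b_y}$. The four numbers $b_y$ are $\pm\operatorname{Re}\mu_\chi$ and $\pm\operatorname{Im}\mu_\chi$. Since $\sqrt{1+b}+\sqrt{1-b}\le2-b^2/4$ for $|b|\le1$,
$$\frac14\sum_y\sqrt{1+b_y}\le1-\frac{|\mu_\chi|^2}{16}=\frac{15}{16}.\qquad∎$$

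### B. Subset Sum Sampler

The workspace has a sum register $\mathbb C^G$ and $M$ record registers. Each record register has basis states $|\bot\rangle$ and $|x,y\rangle$, for $x\in G$ and $y$ a click. The initial state is $\xi=|0\rangle|\bot\rangle^{\otimes M}$.

A record $R$ of length $t-1$ determines a weight $w_R$: start from the uniform distribution and apply the updates for its non-null entries in order. A null entry stores nothing about the list.

The gate $U_t$ is controlled on the character $\chi$ in the sum register and on the record $R$ in the first $t-1$ registers. Let $a$ be chosen from $(w_R,x_t)$, let $\omega=\chi(x_t)$, and set
$$|k\rangle=K_\bot(\omega)|\bot\rangle+\sum_yK_y(\omega)|x_t,y\rangle,\qquad|\nu\rangle=|k\rangle-|\bot\rangle .$$
In this block, $U_t$ acts on record register $t$ as
$$U=I+\frac{|\nu\rangle\langle\nu|}{\langle\nu|\bot\rangle},$$
with $U=I$ if $\nu=0$. Thus $U|\bot\rangle=|k\rangle$.

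To check unitarity, put $c=\langle\nu|\bot\rangle$. Then $\|\nu\|^2=-(c+\bar c)$, so the eigenvalue of $U$ on $\nu$ is $-\bar c/c$. By Lemma IV.1,
$$\|(U-I)|\bot\rangle\|^2=2-2\operatorname{Re}K_\bot(\omega)\le2q .\tag{2}$$
The gate $U_t$ depends on the list only through $x_t$, as Sec. III requires.

**Lemma IV.4 (Exact Law).** Measuring the sum register of $U_M\cdots U_1\xi$ in the standard basis gives the sum of a uniformly random subset of the list.

*Proof.* For each earlier record, $U_t$ applies the Kraus operators of Lemma IV.1 and writes the outcome into a fresh register. Earlier records serve only as controls, so they may be regarded as measured. The resulting channel is $\Lambda_{x_t}$ for every record. The final reduced state is therefore $\Lambda_{x_M}\cdots\Lambda_{x_1}(|0\rangle\langle0|)$. ∎

**Theorem IV.5 (Stability).** If $\beta\ge\ln|G|$, then for every list the sequence $(U_t)$ is $\beta$-stable on $\xi$.

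*Proof.* Fix an admissible $\varphi$, and write
$$\varphi(U_t)\cdots\varphi(U_1)\xi=\sum_{\chi,R}A_t(\chi,R)\,|\chi\rangle|R\rangle|\bot\rangle^{\otimes(M-t)},$$
where $R$ ranges over records of length $t$. We show by induction that $A_t(\chi,R)\ne0$ implies $w_R(\chi)>0$, and that
$$W_t=\sum_{A_t(\chi,R)\ne0}|A_t(\chi,R)|^2\,w_R(\chi)^{-1/2}$$
satisfies $W_t\le(1+\lambda^2)W_{t-1}$.

Different pairs $(\chi,R)$ have disjoint sets of extensions, so it suffices to treat one block $U$. We have $\varphi(U)=\varphi(1)I+c''|\nu\rangle\langle\nu|$ for a scalar $c''$. Hence the click part of $\varphi(U)|\bot\rangle$ is a multiple of the click part of $|k\rangle$. Let $q'$ be its squared norm.

Lemma IV.3 now shows that positivity of the weights is preserved. It also shows that the contribution of this block to $W$ is multiplied by at most
$$\|\varphi(U)|\bot\rangle\|^2-q'/16 .\tag{3}$$
This includes the case $q=0$, where $\nu=0$ and $q'=0$.

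Admissibility gives $|\varphi(u)|^2\le1+(\lambda^2+|u-1|^2)/100$. By the spectral theorem and Eq. (2),
$$\|\varphi(U)|\bot\rangle\|^2\le1+\frac{\lambda^2+2q}{100}.$$
Similarly, using $|u-1|^2\le2|u-1|$,
$$\sqrt q-\sqrt{q'}\le\|(\varphi(U)-U)|\bot\rangle\|\le\frac{\lambda^2+2\sqrt{2q}}{300}.$$
Thus $0.99\sqrt q\le\sqrt{q'}+\lambda^2/300$, which implies $q\le3q'+\lambda^2$. Expression (3) is then at most
$$1+\frac{3\lambda^2}{100}+\Big(\frac6{100}-\frac1{16}\Big)q'\le1+\lambda^2 .$$

This completes the induction. Since $W_0=|G|^{1/2}$ and all weights are at most 1,
$$\|\varphi(U_M)\cdots\varphi(U_1)\xi\|^2\le W_M\le|G|^{1/2}e^{M\lambda^2}\le e^{2\beta}.\qquad∎$$

*Proof of Theorem I.4.* Put $\beta=\ln(|G|/\delta)$. If $\beta>M$, read the whole list. Otherwise run Algorithm 1 on these gates and measure the sum register. By Theorems III.5 and IV.5 and Lemma IV.4, the error is at most $e^{-\beta}\le\delta$, and the cost is $O(\sqrt{M\beta})$. ∎

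### C. Final Classical Reduction

A random subset of a virtual list has a random size, whereas we need exactly $N$ summands. We count the summands and make up the deficit classically. A full counter would add $\log N$ to $\log|G|$. The following lemma, proved in Appendix B, lets us count modulo an integer independent of $N$.

**Lemma IV.6 (Near Periodicity).** Let $g=|G|$. If $N/2\le k\le N$ and $g$ divides $N-k$, then
$$d_{\rm TV}(p^{*k},p^{*N})\le g^3\,\frac{N-k}N .$$

> **Algorithm 2: Sum Sampler**
>
> 1. Set $g=|G|$ and $\beta=\ln(8g/\delta)$. If $N<64\beta$, draw $N$ samples and output their sum.
> 2. Set $\Delta=\lceil\sqrt{N\beta}\rceil$, $M=2(N-\Delta)$ and $J=g\lceil64g^2\beta/\delta\rceil$.
> 3. Apply Theorem I.4, with error $\delta/2$, to the virtual list $(X_1,1),\dots,(X_M,1)$ in $G\times\mathbb Z_J$. Call the result $(S,\kappa)$.
> 4. Let $j\in\{0,\dots,J-1\}$ be congruent to $N-\kappa$ modulo $J$. If $j\le2\Delta$, add $j$ fresh samples to $S$. Output $S$.

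**Theorem IV.7 (Correctness and Complexity of Algorithm 2).** The output is within distance $\delta$ of $p^{*N}$, and the algorithm always makes $O(Q)$ calls.

*Proof.* The case $N<64\beta$ is immediate. Otherwise $\Delta\le2\sqrt{N\beta}\le N/4$. Since $\log J=O(\beta)$, steps 3 and 4 each cost $O(\sqrt{N\beta})=O(Q)$ calls, using Lemma II.3.

At a loss of $\delta/2$, assume that step 3 is exact. The subset size $k$ is binomial with mean $N-\Delta$, and given $k$, the element $S$ has law $p^{*k}$. By Hoeffding's inequality, $0\le N-k\le2\Delta$ except with probability $2e^{-\beta}\le\delta/8$.

For such $k$ we have $j\le N-k\le2\Delta$. The output then has law $p^{*k'}$, where $k'=k+j$ satisfies
$$N-2\Delta\le k'\le N,\qquad k'\equiv N\pmod J .$$
If $k'\ne N$, then $J\le N-k'\le2\Delta$, and so
$$\frac{N-k'}N\le\frac{(2\Delta)^2}{JN}\le\frac{16\beta}J .$$
Lemma IV.6 bounds the remaining error by $16g^3\beta/J\le\delta/4$. The three errors sum to less than $\delta$. ∎

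## V. Lower Bound

Suppose an algorithm solves the task of Theorem I.2 with at most $n$ calls. The two lemmas below together give $n=\Omega(Q)$. The first follows the polynomial argument for small-error search [14]. The second uses a progress measure in the style of [11].

**Lemma V.1 (Dependence on the Error).** $n=\Omega\big(\sqrt{N\min\{N,\log(1/\delta)\}}\big)$.

*Proof.* At least one call is needed, as $X$ could be zero or uniform. So assume $N\ge19$.

Fix $x\ne0$ and a character $\chi$ with $\operatorname{Re}\chi(x)\le0$, which exists because $\sum_\chi\chi(x)=0$. Let $V$ rotate the plane of $|0\rangle,|x\rangle$ by an angle $\vartheta$. Then $X=x$ with probability $s=\sin^2\vartheta$, and $X=0$ otherwise.

The expectation of $\chi(\text{output})$ is a trigonometric polynomial in $\vartheta$ of degree at most $2n$. Averaging it over $\pm\vartheta$ and $\pi\pm\vartheta$ gives a polynomial $f(s)$ of degree at most $n$ with
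$$\big|f(s)-(1-s+s\chi(x))^N\big|\le2\delta\qquad(0\le s\le1).$$
For $s\le1/2$ we have $|1-s+s\chi(x)|^2\le1-s$.

Put $\ell=\min\{\ln(1/\delta),N/8\}\ge\ln10$ and $\varepsilon=2\ell/N\le1/4$. Then $|f|\le3e^{-\ell}$ on $[\varepsilon,1/2]$, while $|f(0)|\ge0.8$. Rescaling this interval and applying Theorem II.5 with $h\le8\varepsilon$ gives
$$0.8\le3e^{-\ell}e^{4n\sqrt\varepsilon}.$$
Hence $4n\sqrt\varepsilon\ge0.4\,\ell$, that is, $n\ge\sqrt{N\ell/200}$. ∎

**Lemma V.2 (Dependence on the Group).** $n=\Omega\big(\sqrt{N\min\{N,\log|G|\}}\big)$.

*Proof.* Let $t=\min\{N,\lfloor\frac14\log_2|G|\rfloor\}$. By Lemma V.1 we may assume that $t$ exceeds a large absolute constant.

*The instance.* Take a list of length $N$ with $t$ disjoint blocks of length $B=\lfloor N/t\rfloor$. In block $j$, put a uniform element $g_j\in G$ at a uniform position, with all choices independent. Every other entry is zero. Let $X$ be a uniformly chosen entry. A call is then implemented by one list query.

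*What the output must look like.* The true sum is $\sum_jk_jg_j$, where $k_j$ counts the draws that hit the special position of block $j$. Call the vector $k$ *typical* if $\sum_jk_j\le2t$ and at least $t/4$ of its entries equal 1. There are at most $\binom{3t}t\le2^{3t}$ typical vectors.

The total $\sum_jk_j$ has mean $t$ and variance at most $t$. Each event $\{k_j=1\}$ has probability $(1-1/N)^{N-1}\ge1/e$. Two such events occur together with probability
$$(1-1/N)(1-2/N)^{N-2}\le(1-1/N)^{2N-3},$$
so their covariance is at most $1/(N-1)$. The number of entries equal to 1 thus has variance at most $2t$. By Chebyshev's inequality, $k$ is typical with probability at least $0.9$.

Say that the algorithm *succeeds* if its output equals $\sum_jk_jg_j$ for some typical $k$. It must succeed with probability at least $0.8$.

*Progress per call.* Defer all measurements, and view the state $\Psi$ as a vector-valued $L^2$ function of the random list. Let $E_j$ average over block $j$, and put $D=\sum_j(I-E_j)$. Initially $D\Psi=0$, and gates independent of the list commute with $D$.

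In the Fourier basis of its target, a query at position $i$ multiplies $\Psi$ by a function $\phi=\chi(x_i)$. Outside the blocks, $\phi=1$. If $i$ lies in block $j$, then $\phi$ commutes with $E_{j'}$ for $j'\ne j$, and
$$\|[\phi,E_j]\|\le2\|\phi-1\|_{L^2}\le4/\sqrt B .$$
The final state therefore has $\langle\Psi,D\Psi\rangle\le4n/\sqrt B$. Let $\Psi'$ be its projection on the eigenvalues of $D$ below $t/8$. Then
$$\|\Psi-\Psi'\|^2\le\frac{32n}{t\sqrt B}.$$

*The projected state fails.* The vector $\Psi'$ is a sum of functions that each depend on fewer than $t/8$ blocks. Let $\Pi_s$ project on output $s$. As a function of the list, $\|\Pi_s\Psi'\|^2$ is a sum of terms that each depend on fewer than $t/4$ blocks.

Fix a typical $k$. Each term omits some block $j$ with $k_j=1$, so $\sum_jk_jg_j$ is uniform and independent of that term. Consequently,
$$\sum_s\mathbb E\Big[\mathbf 1_{\{s=\sum_jk_jg_j\}}\|\Pi_s\Psi'\|^2\Big]\le\frac1{|G|}.$$
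Summing over typical $k$, the successful part of $\Psi'$ has squared norm at most $2^{3t}/|G|\le2^{-t}$. The triangle inequality now gives
$$\sqrt{0.8}\le2^{-t/2}+\Big(\frac{32n}{t\sqrt B}\Big)^{1/2}.$$
Hence $n=\Omega(t\sqrt B)=\Omega(\sqrt{Nt})$. ∎

Together with Theorem IV.7, this proves Theorem I.2.

## VI. Discussion and Application

### A. Relation to Mean Estimation

Let $n\ge d\log(nH)$. By Corollary I.3, $O(n)$ calls sample the empirical mean of about $n^2/(d\log(nH))$ copies of $X$. With constant probability its Euclidean error is
$$O\Big(\sqrt{d\log(nH)\operatorname{tr}\Sigma}\,/\,n\Big).$$
This is the rate of Theorem I.1 up to logarithms, obtained without centering, truncation or variance estimation. We do not claim a better mean estimator. The gain is that every probabilistic statement about the empirical mean holds for our output, up to an additive $\delta$.

### B. Additive Statistics

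Theorem I.2 applies to $F(X)$ for any map $F$ into a finite abelian group. Thus any $b$-bit linear sketch of the histogram of $N$ samples can be drawn with $O(\sqrt{N(b+\log(1/\delta))})$ calls, whatever the size of the sample space.

Suppose also that the law of $X$ belongs to a known exponential family with sufficient statistic $F(X)\in\{0,\dots,H-1\}^d$. Given $\sum_iF(X_i)$, the law of $(X_1,\dots,X_N)$ does not depend on the parameter. We can therefore output *all $N$ samples*, to joint distance $\delta$, at the cost stated in Corollary I.3.

### C. Practical Considerations and Generalizations

Our bounds count calls only. The circuit uses $\Theta(N)$ registers and computes with weights on all $|G|$ characters, so we claim no saving in gates or memory. The constants have not been optimized.

The option to omit an entry is essential in Theorem I.4. Over $\mathbb Z_2$, a sum with random *signs* is the parity of the list, which requires $\Omega(M)$ queries [15].

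Commutativity enters through the common eigenbasis of the shifts. Whether the same bound holds for products in every finite group remains open.

## VII. Conclusion

The quadratic quantum speedup for estimating a mean extends to sampling the sum itself. In every finite abelian group, the number of calls is $\Theta(\min\{N,\sqrt{N\log(|G|/\delta)}\})$. For a random vector, the bit length of the sum plays the part that the dimension plays in Euclidean mean estimation.

## Appendix A: Proof of Lemma II.6

On the open unit disc, consider
$$\Phi(a)=\sum_\omega w(\omega)\ln\frac{|\omega-a|^2}{1-|a|^2}.$$
As $a$ approaches a boundary point $\omega_0$, the inequality $|\omega_0-a|\ge1-|a|$ gives
$$\Phi(a)\ge\big(1-2w(\omega_0)\big)\ln\frac1{1-|a|}-O(1)\longrightarrow\infty .$$
So $\Phi$ has a minimizer in the open disc. At that point,
$$0=\frac{\partial\Phi}{\partial\bar a}=\sum_\omega w(\omega)\Big(\frac a{1-|a|^2}-\frac\omega{1-\bar a\omega}\Big)=-\frac1{1-|a|^2}\sum_\omega w(\omega)\frac{\omega-a}{1-\bar a\omega}.\qquad∎$$

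## Appendix B: Proof of Lemma IV.6

Fix a character $\chi$, and let $X'$ be an independent copy of $X$. Put
$$c=\mathbb E\chi(X),\qquad v=1-|c|^2=\tfrac12\,\mathbb E|\chi(X)-\chi(X')|^2 .$$
Distinct $g$-th roots of unity are at least $4/g$ apart, so $\mathbb P[\chi(X)\ne\chi(X')]\le g^2v/8$. Some $g$-th root of unity $\omega$ therefore has $\mathbb P[\chi(X)\ne\omega]\le g^2v/8$, and then $|c-\omega|\le g^2v/4$.

Since $\omega^{N-k}=1$ and $k\ge N/2$,
$$|c^N-c^k|=|c|^k\,|c^{N-k}-\omega^{N-k}|\le e^{-vN/4}(N-k)\frac{g^2v}4\le g^2\,\frac{N-k}N .$$
By Cauchy–Schwarz and Parseval, the total variation distance is at most $\frac12\sqrt g$ times the largest difference between Fourier coefficients. ∎
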